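# The $K^{-1/3}$ threshold for fluctuation driven oscillations in sparse inhibitory QIF networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theories of sparse spiking networks usually treat the recurrent input as Poissonian. We dispense with this assumption for a deterministic network of quadratic integrate-and-fire neurons with Lorentzian excitabilities of median $1$ and half-width $\Delta\le1$. Each neuron receives instantaneous inhibitory pulses of size $J/K$ from $K$ random partners. The network size is sent to infinity first, and $K$ is then taken large. For $\Delta\gg K^{-1/3}$ we prove that the firing rate relaxes to a vanishing neighbourhood of a constant. For $J>6\pi/\sqrt7$ and $K^{-1/2+b}\le\Delta\le c_0K^{-1/3}$, with $b>0$ fixed and $c_0$ small, we prove that suitably prepared states oscillate forever with an amplitude of order one. In the same range, the Poisson and diffusion approximations admit no such oscillation.

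***Introduction.*** Averaging over a Lorentzian distribution (LD) amounts to giving a parameter an imaginary part. This fact solves the Lloyd model [1] and closes the Ott–Antonsen equations [2]. For globally coupled quadratic integrate-and-fire (QIF) neurons it leads to exact mean-field (MF) descriptions [3], notably the Montbrió–Pazó–Roxin (MPR) model [4].

With instantaneous inhibition, the heterogeneous MPR model always relaxes to a fixed point. Simulated sparse networks nevertheless display collective oscillations (COs) [5]. Goldobin, di Volo and Torcini [6] reproduced this phenomenon by adding *pseudo-cumulants* to the MPR model. Following Brunel and Hakim [7], they assumed Poissonian spike trains and represented them as white noise.

However, the spike trains are generated by the network, and their statistics cannot be prescribed. Later theories of these COs rescale the white noise by a coefficient of variation [8] or retain Poissonian shot noise [9]. Temporal correlations have been computed numerically for asynchronous states [10], and the Poisson hypothesis has been studied rigorously for stochastic networks [11]. I know of no proof that a single deterministic sparse QIF population sustains COs through its own fluctuations.

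This Letter gives such a proof and determines how the tolerated heterogeneity scales with the in-degree $K$. The answer is $K^{-1/3}$, whereas the Poisson hypothesis allows at most $K^{-1/2+o(1)}$. The proofs are in the Supplemental Material.

***Sparse populations of quadratic integrate-and-fire neurons.*** Let each of $N$ neurons choose $K$ presynaptic partners uniformly at random, once and for all. The membrane potentials obey
$$dV_j=(V_j^2+\eta_j)\,dt-\frac JK\sum_{k\to j}dS_k,\qquad \eta_j=1+\Delta\xi_j. \tag{1}$$
Here $J>0$, the $\xi_j$ are independent standard Cauchy variables, and $S_k$ counts the passages of $V_k$ from $+\infty$ to $-\infty$. Any median excitability $I_0>0$ reduces to this case under $J\to J/\sqrt{I_0}$, $\Delta\to\Delta/I_0$.

For $z$ in the upper half-plane $\mathbb H$, let $\mathrm{LD}(z)$ have centre $\operatorname{Re}z$ and half-width $\operatorname{Im}z$. Throughout, the $V_j(0)$ are drawn independently from $\mathrm{LD}(z_j(0))$, where the $z_j(0)$ are i.i.d. in a compact subset of $\mathbb H$. They are independent of the graph and of the excitabilities.

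**Proposition 1.** *As $N\to\infty$ at fixed $K$, the empirical law of the trajectories on bounded time intervals converges in probability. The limiting neuron is driven by the average $\bar S$ of $K$ independent copies of its own spike train, independent of its own $\xi$ and initial data. Given $\bar S$ and $z(0)$, its potential has law $\mathrm{LD}(z(t))$, where*
$$dz=(z^2+1+i\Delta)\,dt-J\,d\bar S. \tag{2}$$
*The population firing rate is $r(t)=\mathbb E\operatorname{Im}z(t)/\pi$.*

All results below refer to this limit. Neglecting the fluctuations of $\bar S$ gives the MPR model
$$\dot z=z^2+1+i\Delta-g\operatorname{Im}z,\qquad g=J/\pi. \tag{3}$$
We denote its fixed point by $w_\Delta$ and put $r_\Delta=\operatorname{Im}w_\Delta/\pi$.

***Deviations from the Lorentzian and the resonant orbit.*** Let $w=v+iy$ be the response to the mean input, and measure $z$ relative to it:
$$\dot w=w^2+1+i\Delta-Jr,\qquad \dot\theta=2y,\qquad u=e^{-i\theta}\frac{z-w}{z-\bar w}, \tag{4}$$
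with $w(0)=\mathbb Ez(0)$ and $\theta(0)=0$. This is a frame of Watanabe–Strogatz type [12], in which
$$r=\frac y\pi\,\mathbb E\operatorname{Re}\frac{1+ue^{i\theta}}{1-ue^{i\theta}}. \tag{5}$$
The moment $\mathbb Eu^2$ plays the role of the second pseudo-cumulant of [6]. For $\Delta=0$ the orbits of (3) are closed, and each neuron fires once while $\theta$ advances by $2\pi$.

**Proposition 2.** *If $J>J_*=6\pi/\sqrt7$, then (3) with $\Delta=0$ has exactly one nonconstant orbit on which $\theta$ advances by $\pi$ per period.*

Call this orbit $w_*(t)$, its period $T_*$, and its rate $r_*=\operatorname{Im}w_*/\pi$. Let $iy_-$ be its lowest point. On this orbit each neuron fires once every two collective cycles.

***Populations with Poissonian or Gaussian input.*** The Poisson approximation replaces $K\bar S$ in (2) by a Poisson process of intensity $Kr(t)$. The diffusion approximation, from which [6] starts, replaces $d\bar S$ by $r\,dt+\sqrt{r/K}\,dB$, with $B$ a Brownian motion. In both cases a solution is a locally integrable $r$ satisfying $r=\mathbb E\operatorname{Im}z/\pi$. Set
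$$\varepsilon=\frac1{\Delta\sqrt K}.$$

**Theorem 1.** *Fix $J,b>0$. For large $K$ and $K^{-1/2+b}\le\Delta\le1$, every solution of either approximation satisfies*
$$\limsup_{t\to\infty}\int_t^{t+1}|r-r_\Delta|\le C(J,b)\,\varepsilon^2 .$$

***Sparse networks with their true endogenous fluctuations.*** For the network itself, relaxation is guaranteed only at stronger heterogeneity.

**Theorem 2.** *Fix $J>0$. For large $K$, for $K^{-1/3}\le\Delta\le1$, and for every initial law as above,*
$$\limsup_{t\to\infty}|r(t)-r_\Delta|\le C(J)\,(K\Delta^3)^{-2/3}.$$

**Theorem 3.** *Fix $J>J_*$ and $b>0$. There are $c_0,C>0$ such that the following holds for large $K$ and*
$$K^{-1/2+b}\le\Delta\le c_0K^{-1/3}.$$
*Let $z(0)=iy_-+\varepsilon Z$, where $Z$ is any complex random variable with $|Z|\le2$ and $|\mathbb EZ|+|\mathbb EZ^2-1|\le c_0$. Then on every interval of length $T_*$ in $[0,\infty)$ there is a shift $s$ for which*
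$$|r(t)-r_*(t+s)|+\big\|\mathrm{law}\,V(t)-\mathrm{LD}(w_*(t+s))\big\|_{TV}\le C\varepsilon .$$

For instance, one may start from an equal mixture of two LDs of half-width $y_-$ centred at $\pm\varepsilon$. For $J>J_*$, let $\Delta_c$ be the supremum of the $\Delta\le1$ at which COs with at least half the amplitude of $r_*$ can persist. Theorems 2 and 3 give
$$c_0K^{-1/3}\le\Delta_c\le CK^{-1/3}.$$

The exponent has a simple origin. The variable $u$ integrates its input over a time $1/\Delta$. Poissonian kicks add incoherently and give $\mathbb E|u|^2\sim1/(K\Delta)$. The actual presynaptic neurons stay in phase with their target throughout this time, so their kicks add coherently and give $\mathbb E|u|^2\sim1/(K\Delta^2)$. On the resonant orbit these deviations are anisotropic, and $\mathbb Eu^2$ drives the collective motion. This drive overcomes a damping of order $\Delta$ when $K\Delta^3$ is small.

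***Conclusions.*** Sparseness sustains macroscopic oscillations in a deterministic population whose globally coupled counterpart relaxes. It does so in a range where the Poisson and diffusion approximations predict none. Keeping more pseudo-cumulants cannot repair this, since the discrepancy is already present in the equation being expanded.

For $I_0=0.19$ the resonance condition reads $J>J_*\sqrt{I_0}\simeq3.11$. This is close to the onset $J\simeq2.9$ observed in [6], although there the heterogeneity was in the in-degrees.

Theorem 3 concerns prepared initial states and allows a slow drift of the collective phase. Capture from distant initial states, the sharp constant in $\Delta_c$, and the range $\Delta\lesssim K^{-1/2}$ remain open.

---

# Supplemental Material

## I. The thermodynamic limit

We prove Proposition 1. Consider first one neuron with a prescribed nondecreasing input $\bar S$. Inhibition only delays spikes, so on an interval of bounded length
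$$\#\{\text{spikes}\}\le C(1+\sqrt{\eta_+}). \tag{S1}$$

The map $(V(0),\xi)\mapsto V(t)$ extends holomorphically from $\mathbb H^2$ to $\mathbb H$. Averaging a bounded holomorphic function against $\mathrm{LD}(z)$ evaluates it at $z$. Hence $V(t)$ has law $\mathrm{LD}(z(t))$.

The function $\int_0^t\operatorname{Im}V$ is harmonic in each variable and has boundary values $\pi S(t)$. It is $O(R)$ with $R=1+\sqrt{|\eta|}$, as one sees by differentiating $\arg(V+iR)$. It therefore equals its Poisson integral, and the firing rate is $\operatorname{Im}z/\pi$.

The quantity $D=\operatorname{Im}z+(1+\operatorname{Re}z)_+^2/\operatorname{Im}z$ does not increase at pulses. Between pulses, (2) gives $\dot D\le-2D+\Delta+4/\Delta$. Thus, whatever the input,
$$\operatorname{Im}z(t)\le e^{-2t}D(0)+\Delta/2+2/\Delta. \tag{S2}$$

Now place neurons on the directed $K$-ary tree. Call a vertex *alert* at time $t$ if, without further input, it would fire within a time $t_0$. By (S2) we can fix $t_0$ so that, conditionally on all upstream data, this has probability at most $1/(2K)$.

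Suppose that each trajectory up to time $t$ is almost surely determined by the data on a finite subtree. A given path of $l$ vertices is then entirely alert with probability at most $(2K)^{-l}$, so alert clusters are finite. The other vertices cannot fire before $t+t_0$. The same finite determination therefore holds up to $t+t_0$, and by induction on every bounded interval.

In the finite network, the upstream neighbourhoods of two given neurons, to any fixed depth, are disjoint trees with probability tending to one. Empirical averages of bounded observables consequently converge in $L^2$ to their expectations on the tree. ∎

## II. Smallness of the deviations from the Lorentzian

From now on $K$ is large and $K^{-1/2+b}\le\Delta\le1$. Constants $c,C$ depend only on $J$ and $b$. Since $\varepsilon\le K^{-b}$, any positive power of $\varepsilon$ absorbs powers of $\log K$. Put
$$\sigma=\varepsilon^{1/4},\qquad \mu=\Delta\varepsilon^{4/3},\qquad M=\bar S-\int_0^tr.$$
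Divide time into deterministic *blocks* $[t_n,t_{n+1}]$, with lengths bounded above and below. On block $n$ write
$$m(t)=M(t)-M(t_n),\qquad s_n=\Delta^{-1}\sup|m|.$$
The block is *good* if $s_n\le\sigma$, and *bad* otherwise.

### A. The reference solution

By (S1), the block integrals of $r$ and $\operatorname{Im}z$ are at most $C$. The shifted variable $\hat z=z+Jm$ solves the ordinary differential equation
$$\dot{\hat z}=(\hat z-Jm)^2+1+i\Delta-Jr.$$
Differentiate $\arg(\hat z+i)\in(0,\pi)$. The term containing $r$ has a favourable sign, and we obtain
$$\int_{\rm block}\operatorname{Im}z\le C(1+\sup m^2). \tag{S3}$$
Taking $m=0$ gives $\int_{\rm block}y\le C$.

Define $\lambda=(1+|w|^2)/y$, $\lambda_n=\lambda(t_n)$ and $\gamma_n=\Delta\int_{\text{block }n}dt/y$. We claim that on every block after the first, and also on the first if $\lambda(0)\le C$,
$$\lambda\asymp\lambda_n,\qquad 2\le\lambda_n\le C/\Delta,\qquad \gamma_n\asymp\Delta\lambda_n. \tag{S4}$$
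Write $w=-\dot\psi/\psi$, so that $\ddot\psi=-(1+i\Delta-Jr)\psi$. The coefficient has bounded integral on a block. Hence $|\psi|^2+|\dot\psi|^2$ varies there by a bounded factor, and $\sup|\dot\psi|\le C\sup|\psi|$. It follows that $|\psi|^2+|\dot\psi|^2\asymp\int_{\rm block}|\psi|^2$. Moreover,
$$\frac d{dt}\big(y|\psi|^2\big)=\Delta|\psi|^2,\qquad \lambda=\frac{|\psi|^2+|\dot\psi|^2}{y|\psi|^2}.$$
Integrating over the preceding block gives $\lambda_n\le C/\Delta$. Then $y|\psi|^2$ varies by a bounded factor on block $n$, and (S4) follows.

The same argument applied to $\hat z$ shows that $(1+|z|^2)/\operatorname{Im}z\le C/\Delta$ at the end of any good block.

### B. Evolution over one block

Let $X$ be either the potential of a neuron, with $\xi$ real, or $z$, with $\xi=i$. Put $\hat X=X+Jm$ and $U=(\hat X-w)/(\hat X-\bar w)$. Direct differentiation gives
$$\dot U=2iyU+\frac{(1-U)^2(\Delta\xi-2Jm\hat X+J^2m^2)-i\Delta(1-U^2)}{2iy}. \tag{S5}$$
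Since $(1-U)\hat X=w-\bar wU$, the terms containing $m$ are quadratic polynomials in $U$. For $|m|\le1$ their coefficients are $O(\lambda_n|m|)=O(\gamma_ns_n)$. Undoing the shift by $Jm$ is a perturbation of the same size. For $\xi=i$, the terms containing $\Delta$ reduce to $-(\Delta/y)U(1-U)$.

Taylor expansion in $m$ therefore gives, on a good block and for small $u_n=u(t_n)$,
$$u(t)=e^{-\Gamma(t)}u_n+O(\gamma_n|u_n|^2)+L_t(u_n)+O(\gamma_n^2s_n^2). \tag{S6}$$
Here $\Gamma(t)=\Delta\int_{t_n}^tdt'/y$, the first error is independent of $m$, and $L_t$ is linear in $m$. It satisfies
$$|L_t(u)|\le C\gamma_ns_n,\qquad |L_t(u)-L_t(0)|\le C\gamma_ns_n|u|,$$
$$L_t(0)=\frac{iJ}2\int_{t_n}^te^{\Gamma(t')-\Gamma(t)}\,\frac{e^{-i\theta(t')}}{y(t')}\,dM(t').$$

### C. Input fluctuations

We use two standard inequalities. Let $f_1,\dots,f_K$ be i.i.d. nonnegative nondecreasing random functions, and let $\mathcal Z=\sup|\sum_k(f_k-\mathbb Ef_k)|$.

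- For $l=2,4$, one has $\|\mathcal Z\|_l\le C\sqrt K\,\|\sup f_1\|_l$. This is [13, Theorem 2.14.1] for a totally ordered class.
- If $f_1\le B$, Talagrand's inequality [14] gives
$$\mathbb P(\mathcal Z\ge\mathbb E\mathcal Z+x)\le C\exp\Big[-\frac{x}{CB}\log\Big(1+\frac{xB}{K\,\mathbb E\sup f_1^2}\Big)\Big].$$

**Lemma 1.** *One has $\mathbb E[s_n^2;\mathrm{good}]+\mathbb E[s_n;\mathrm{bad}]\le C(\varepsilon^2+\mu)$. Any $\lceil\Delta^{-1}\log^2K\rceil$ consecutive blocks are all good with probability at least $1-C\mu$.*

*Proof.* Call an input *fast* if $\eta>B^2$, where $B=\sigma\Delta K/\log^2K$. A fast input exists with probability at most $CK\Delta/B^2\le\mu$.

Split $M$ into the centred contributions of the fast inputs and of the others. By (S1), $\mathbb Es_n^{\rm fast}\le C/B\le\mu$. If there is no fast input, $s_n^{\rm fast}\le C/B$ holds deterministically.

The remaining spike counts are at most $CB$ and have second moment at most $C(1+\Delta\log K)$. The two inequalities give
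$$\mathbb E(s_n^{\rm slow})^2\le C(\varepsilon^2+\mu),\qquad \mathbb P(s_n^{\rm slow}>\sigma/2)\le Ce^{-c\log^2K}.$$
Having a fast input does not depend on the block, so a union bound proves the second assertion. The first follows from these estimates and Cauchy–Schwarz. ∎

Let $\tilde m$ equal $m$ on good blocks and $0$ on bad ones. Let $m^0$ be the centred contribution of the inputs with $\eta\le2$. If $\Delta\le\varepsilon^2$, then
$$\big\|\sup|\tilde m-m^0|\big\|_2=o(K^{-1/2}). \tag{S7}$$
Indeed, the spike counts restricted to $2<\eta\le B^2$ have second moment $O(\Delta\log K)=o(1)$. On the event of a fast input or a bad block, use $|\tilde m|\le\sigma\Delta$ and $\mathbb E\sup|m^0|^4\le CK^{-2}$. That event contributes at most $C(\sigma^2\Delta^2\mu+\sqrt\mu/K)=o(1/K)$ to the squared norm.

### D. Moments and the firing rate

Let $\tilde z$ solve (2) with $d\bar S$ replaced by $r\,dt$ on bad blocks, and define $\tilde u$ as in (4). We distinguish two cases.

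- For general initial data, start from $\tilde z(t_1)=w(t_1)$. The conclusions hold for large $t$.
- For the data of Theorem 3, start from $\tilde z(0)=z(0)$, so that $|u_0|\le C\varepsilon$ and $|\mathbb Eu_0|\le C\varepsilon^2$. The conclusions hold for all $t\ge0$.

**Lemma 2.** *One has $|\tilde u|\le C\sigma$ and $|\mathbb E\tilde u|+\mathbb E|\tilde u|^2\le C(\varepsilon^2+\mu)$. The function $|\pi r-\mathbb E\operatorname{Im}\tilde z|$ is at most $C\mu/\Delta$, and its block integrals are at most $C\mu$. In particular, $e=r-y/\pi$ satisfies*
$$\int_{\rm block}|e|\le C(\varepsilon^2+\mu). \tag{S8}$$

*Proof.* By (S6),
$$|\tilde u_{n+1}|\le(1-c\gamma_n)|\tilde u_n|+C\gamma_ns_n1_{\rm good}.$$
This gives the uniform bound and, with Lemma 1, the $L^2$ bound. Since $\mathbb EL_t(0)=0$, its expectation over good blocks is at most $C\gamma_n\mathbb E[s_n;\mathrm{bad}]$ in modulus. Hence
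$$|\mathbb E\tilde u_{n+1}|\le e^{-\gamma_n}|\mathbb E\tilde u_n|+C\gamma_n(\varepsilon^2+\mu),$$
which bounds the mean. Formula (S6) extends these bounds to intermediate times.

On good blocks $z$ and $\tilde z$ have the same input. The quantity $\varrho=|z-\tilde z|^2/(\operatorname{Im}z\operatorname{Im}\tilde z)$ then obeys
$$\dot\varrho=-\Delta\Big(\frac1{\operatorname{Im}z}+\frac1{\operatorname{Im}\tilde z}\Big)\varrho .$$
After one good block $\varrho\le C\Delta^{-2}$, by part A. Each further good block multiplies it by at most $e^{-c\Delta}$. By Lemma 1, therefore,
$$\varrho\le e^{-c\log^2K}\quad\text{on a given block, with probability at least }1-C\mu. \tag{S9}$$
At early times in the second case, $z=\tilde z$ until the first bad block, so (S9) still holds.

On the exceptional event, use (S1) for the integrals and (S2) for the pointwise bound. Finally, expanding the fraction in (5) gives $\mathbb E\operatorname{Im}\tilde z=y(1+O(\varepsilon^2+\mu))$, which yields (S8). ∎

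## III. Relaxation to the asynchronous state

In this section the blocks have unit length.

**Lemma 3.** *Suppose that $\int_{\rm block}|e|\le\kappa\Delta$ on all late blocks. Then $\limsup\lambda\le C(1+\kappa)$. For bounded $\kappa$, also $\limsup|w-w_\Delta|\le C\kappa$.*

*Proof.* With $x=v+\Delta/(2y)$, equation (4) becomes
$$\dot y=2xy,\qquad \dot x=x^2-\frac{2\Delta x}y-G(y)-Je,\qquad G=y^2+gy-1-\frac{\Delta^2}{4y^2}. \tag{S10}$$
The increasing function $G$ vanishes at $y_\Delta=\operatorname{Im}w_\Delta\asymp1$. Since $\Delta/y\le C$ by (S4), we have $G/(y-y_\Delta)\asymp1+y$. Define
$$F=\frac{x^2}y+\int_{y_\Delta}^y\frac{G(s)}{s^2}\,ds\asymp\frac{x^2+(y-y_\Delta)^2}y,\qquad \Phi=\frac{x(y-y_\Delta)}{y^2}.$$
Then
$$\dot F=-\frac{4\Delta x^2}{y^2}-\frac{2Jxe}y,\qquad \dot\Phi=x^2\Big(\frac{3y_\Delta}{y^2}-\frac1y\Big)-\frac{y-y_\Delta}{y^2}\Big(G+\frac{2\Delta x}y+Je\Big).$$
For a small fixed $\vartheta>0$, the function $\Lambda=(F+\vartheta\Delta\Phi)^{1/2}$ thus satisfies
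$$\Lambda^2\asymp F,\qquad \lambda\asymp1+\Lambda^2,\qquad \dot\Lambda\le-\frac{c\Delta}y\Lambda+\frac{C|e|}{\sqrt y}.$$
Integrating with (S4) gives
$$\Lambda_{n+1}\le(1-c\gamma_n)\Lambda_n+\frac{C\gamma_n\kappa}{1+\Lambda_n}.$$
So $\Lambda_n$ decreases geometrically while $\Lambda_n(1+\Lambda_n)\ge C'\kappa$. Within a block, $\Lambda$ increases by at most $C\kappa$, and $1+\Lambda$ by at most a bounded factor. Hence $\limsup\Lambda\le C\min(\kappa,\sqrt\kappa)$, which gives both claims. ∎

**Proof of Theorem 2.** Take $b=1/6$. By (S8), Lemma 3 applies with
$$\kappa=C(\varepsilon^2/\Delta+\varepsilon^{4/3})\le C(K\Delta^3)^{-2/3}.$$
The pointwise bound of Lemma 2 transfers the conclusion from $y/\pi$ to $r$. ∎

**Proof of Theorem 1.** Parts A and B of Section II apply to both approximations. In the Gaussian case (S3) replaces (S1). It gives $\int_{\rm block}r\le C(1+K^{-1}\int_{\rm block}r)$, and hence $\int_{\rm block}r\le C$.

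Now $M$ is a martingale with independent increments. Doob's inequalities give $\mathbb Es_n^2\le C\varepsilon^2$ and $\mathbb P(\mathrm{bad})\le e^{-c\log^2K}$. Bad blocks therefore contribute less than any power of $K^{-1}$ in the proof of Lemma 2.

The term $L_t(\tilde u_n)$ in (S6) is now conditionally centred, up to an equally small error. Consequently
$$\mathbb E|\tilde u_{n+1}|^2\le(1-c\gamma_n)\mathbb E|\tilde u_n|^2+C\gamma_n^2\varepsilon^2,$$
$$|\mathbb E\tilde u_{n+1}|\le e^{-\gamma_n}|\mathbb E\tilde u_n|+C\gamma_n\mathbb E|\tilde u_n|^2+C\gamma_n^2\varepsilon^2.$$
Let $\bar\lambda=\limsup\lambda$, which is finite by (S4). Both moments are eventually at most $C\Delta\bar\lambda\varepsilon^2$, also inside the blocks. So Lemma 3 applies with $\kappa=C\bar\lambda\varepsilon^2$. Its first assertion gives $\bar\lambda\le C(1+\bar\lambda\varepsilon^2)$, whence $\bar\lambda\le C$. Its second assertion finishes the proof. ∎

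## IV. The resonant orbit

Use $\theta$ as time, with primes for derivatives, and put $q=\sqrt y$ and $p=q'=x/(2q)$. Equation (S10) becomes
$$q''+\frac\Delta{q^4}q'+\frac{G(q^2)}{4q^3}=-\frac{Je}{4q^3}. \tag{S11}$$
For $\Delta=e=0$ this is a Hamiltonian oscillator with a single potential well:
$$H_0=\frac{p^2}2+\frac{\Pi(q^2)}8,\qquad \Pi(y)=y+\frac1y+g\log y.$$
On the orbit $8H_0=\mathcal E$, the period $\Theta$ and the function $y$ satisfy
$$\Theta=4\int_{q_-}^{q_+}\frac{dq}{\sqrt{\mathcal E-\Pi(q^2)}},\qquad y''+y+\frac g2\log y=\text{const}. \tag{S12}$$

**Lemma 4.** *One has $\Theta<2\pi$, and $\Theta\to2\pi$ as $\mathcal E\to\infty$. Moreover $d\Theta/d\mathcal E>0$ wherever $\Theta\ge\pi$.*

*Proof.* For $y=Re^{i\phi}\in\mathbb H$, the function $\Pi$ is real only on the arc $1/R-R=g\phi/\sin\phi$. Since $\Pi$ has no critical point in $\mathbb H$, it decreases along this arc from $\min_{y>0}\Pi$ to $-\infty$. Thus $(\mathcal E-\Pi(q^2))^{-1/2}$ is holomorphic in the first quadrant.

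On the positive axis this function is purely imaginary outside $[q_-,q_+]$, and it behaves as $i/q$ at infinity. Rotating the integral over $(0,\infty)$ to the imaginary axis and taking real parts gives
$$\Theta=2\pi-4\int_0^\infty\operatorname{Im}\big(\mathcal E+\Pi(s^{-2})-i\pi g\big)^{-1/2}ds.$$
This proves the first two claims. Differentiating, we see that $d\Theta/d\mathcal E>0$ provided that $\mathcal E+\min\Pi>-\pi g/\sqrt3$, since the bracket then has argument in $(-2\pi/3,0)$.

By (S12), $y'$ solves $X''+(1+g/(2y))X=0$, and its zeros are $\Theta/2$ apart. If $\Theta\ge\pi$, Sturm comparison forces $\max y\ge g/6$, so $\mathcal E\ge g\log(g/6)$. Also $\min\Pi\ge g-g\log g$. The sum is at least $g(1-\log6)>-\pi g/\sqrt3$. ∎

**Proof of Proposition 2.** The bottom of the well is at the root $y_0$ of $y_0^2+gy_0=1$, where $\Theta\to2\pi(1+g/(2y_0))^{-1/2}$. This limit is less than $\pi$ exactly when $g>6/\sqrt7$. By Lemma 4, the level $\pi$ is then crossed exactly once. ∎

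Let $(A,\alpha)$ be action-angle variables, with $\alpha=0$ at the minimum of $y$, and let $\nu(A)=2\pi/\Theta$. At the resonant action $A_*$,
$$\nu(A_*)=2,\qquad k_0:=-\frac{d\nu}{dA}(A_*)>0.$$
Expand the even functions
$$\ell=-\log y=\sum_m\ell_me^{im\alpha},\qquad Y=\frac1y=\sum_mY_me^{im\alpha}.$$

**Lemma 5.** *On every nonconstant orbit, $\ell_1>0$ and all $Y_m>0$.*

*Proof.* Write $y=\bar y(1-f)$, where $f$ has mean zero and Fourier coefficients $f_m$. Since $f$ decreases on $(0,\pi)$, we have $f_1>0$. Equation (S12) gives
$$\bar y(\nu^2m^2-1)f_m=\tfrac g2\ell_m\qquad(m\ne0), \tag{S13}$$
with $\nu>1$.

Let $\|\cdot\|$ be the $\ell^1$ norm of the Fourier coefficients. Let $f^-$ and $\ell^-$ collect the negative coefficients with $m\ne0$. If $\|f\|<1$, the expansion $\ell=\text{const}+\sum_jf^j/j$ gives
$$\|\ell^-\|\le\frac{\|f^-\|}{1-\|f\|}. \tag{S14}$$
For small orbits $\bar y(\nu^2-1)\to g/2$. Negative coefficients have $|m|\ge2$, so (S13) and (S14) give $\|f^-\|\le(\frac14+o(1))\|f^-\|$. Hence $f^-=0$ there.

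The set of energies with $f^-=0$ is closed, and we show that it is open. At such an energy $\|f\|=f(0)<1$ and $\ell_m\ge f_1^{|m|}/|m|$, so $f_m>0$ for all $m\neq0$. For any fixed $m_0$, the coefficients with $0<|m|\le m_0$ remain positive at nearby energies. There (S13) and (S14) give $\|f^-\|\le Cm_0^{-2}\|f^-\|$, and a large $m_0$ forces $f^-=0$.

Thus $f^-=0$ on all orbits. The expansions of $\ell$ and of $Y=\bar y^{-1}\sum_jf^j$ now prove the lemma. ∎

## V. Persistence of the collective oscillations

We prove Theorem 3. Its assumptions give $\Delta=K\Delta^3\varepsilon^2\le c_0^3\varepsilon^2$. From now on $Y$, $Y_m$ and $\ell_1$ refer to the resonant orbit. Take the blocks $2\pi n\le\theta\le2\pi(n+1)$, and define the slow time by
$$\tau=\gamma\theta,\qquad \gamma=\tfrac12\Delta\langle Y^2\rangle_\alpha,\qquad \tau_n=2\pi\gamma n.$$

In parts A–C we assume that $w$ has stayed within $O(\varepsilon)$ of the resonant orbit up to the beginning of the current block. By (S8), applied with unit blocks, it then does so throughout that block, whose duration is close to $2T_*$. In particular $\gamma_n=2\pi\gamma(1+O(\varepsilon))$. Part D shows that the assumption persists.

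All $o(\cdot)$ terms refer to $K\to\infty$. They are uniform in time, in $\Delta$ and in the law of $Z$.

### A. The collective motion

Let $c_k(\theta)$ interpolate the values $\mathbb E\tilde u_n^k$ linearly. By (S6) and Lemmas 1 and 2,
$$|c_k|\le C\varepsilon^2,\qquad |c_k'|+|c_k-\mathbb E\tilde u^k|\le C\Delta\varepsilon^2. \tag{S15}$$
For each fixed $k\ge3$, both bounds gain a factor $\sigma$.

Choose $k_*=k_*(b)\ge2$ with $\sigma^{k_*}\le\mu$. Put $\mathbf c=(c_1,\dots,c_{k_*})$ and $P=2\operatorname{Re}\sum_{k=1}^{k_*}c_ke^{ik\theta}$. By (5) and Lemma 2, $e-yP/\pi$ has $L^1$ norm $O(\mu)$ on each block. Up to a forcing of that size, (S11) is therefore the system with Hamiltonian
$$H_0(A)-\tfrac g8P\,\ell(A,\alpha)$$
and damping field $-\Delta q^{-4}p\,\partial_p$.

We apply the usual averaging at a single resonance [15], first treating $\mathbf c$ as a parameter. In finitely many steps, only harmonics $e^{i(j\theta+m\alpha)}$ with bounded $j$ appear. If $j+2m\ne0$, the divisors $j+m\nu(A)$ are bounded away from zero near $A_*$. Hence a smooth canonical change of size $O(|\mathbf c|)$ removes these harmonics to any fixed order in $\mathbf c$. We choose the order so that the remainder is $O(\mu)$. The time dependence of $\mathbf c$ and the change in the damping field each cost $O(\Delta\varepsilon^2)$.

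A further change of size $O(\Delta)$ averages the damping over $\alpha$, at a cost $O(\Delta^2+\Delta\varepsilon^2)$. The averaged angular component vanishes by the symmetry $p\to-p$. The averaged action component is $-\Delta d(A)$, where
$$d(A)=\frac1{2\pi}\iint_{H_0\le H_0(A)}q^{-4}\,dq\,dp,\qquad\text{so that}\quad \Delta\,\partial_Ad(A_*)=2\gamma .$$

The new variables differ from the old by $O(\varepsilon^2)$. In terms of them, set $\delta=A-A_*$ and $\varphi=2\theta-\alpha$. We obtain
$$\delta'=-\partial_\varphi h-\Delta d(A)+R_1,\qquad \varphi'=\partial_\delta h+R_2,\qquad \int_{\rm block}|R_i|\le C\mu. \tag{S16}$$
The smooth function $h(\delta,\varphi,\mathbf c)$ has the form
$$h=\tfrac12k_0\delta^2+a\operatorname{Re}(c_2e^{i\varphi})+(\text{terms linear in }c_4,c_6,\dots)+O(|\delta|^3+|\delta||\mathbf c|+|\mathbf c|^2),$$
where $a=g\ell_1/4>0$.

Differentiate $h$ along (S16). The Hamiltonian terms cancel. The remainders contribute $O(\varepsilon\mu)=o(\Delta\varepsilon^2)$ per block, because $\partial_\delta h$ and $\partial_\varphi h$ are $O(\varepsilon)$. With $d_*=d(A_*)$, the damping contributes
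$$-\Delta d(A)\,\partial_\delta h=-\Delta d_*(\varphi'-R_2)-2\gamma k_0\delta^2+O(\Delta\varepsilon^3).$$
Using (S15) for the dependence on $\mathbf c$, we find
$$\frac d{d\tau}(h+\Delta d_*\varphi)=-2k_0\delta^2+a\operatorname{Re}\Big(e^{i\varphi}\frac{dc_2}{d\tau}\Big)+\mathrm{err}. \tag{S17}$$
Here and below, $|\mathrm{err}|$ has average $o(\varepsilon^2)$ over every block.

### B. The presynaptic spike trains

For a single neuron define its phase $\beta$ by $e^{i(\theta+\beta)}=(V-w)/(V-\bar w)$. It fires when $\theta+\beta$ crosses $2\pi\mathbb Z$, and such crossings occur only upwards. Write $\beta_n$ and $\varphi_n$ for the values at the beginning of block $n$.

On this block $1/y=Y(2\theta-\varphi_n)+O(\varepsilon)$, and the leading term is $\pi$-periodic in $\theta$. Hence, for bounded $\xi$, (S5) gives modulo $2\pi$
$$\beta_{n+1}-\beta_n=\Delta\int_{\rm block}\frac{\xi(1-\cos(\theta+\beta))+\sin(\theta+\beta)}{2y^2}\,d\theta+O(\Delta s_n)=2\pi\gamma\xi+O\big(\Delta(\varepsilon+s_n)\big).$$
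Lemma 1 gives $\mathbb Es_n\le C\varepsilon$. So, for bounded $\tau_n-\tau_j$,
$$\beta_n-\beta_j=\xi(\tau_n-\tau_j)+o(1)\quad\text{in probability}. \tag{S18}$$

The next lemma provides phase mixing uniformly in time. It is related to the value distribution theory of Breimesser and Pearson [16].

**Lemma 6.** *Uniformly in $n$, the pair $(\beta_n,\xi)$ converges in law to a uniform angle and an independent standard Cauchy variable.*

*Proof.* It suffices to show that $\mathbb Ee^{il\beta_n+i\omega\xi}\to0$ for each integer $l\ge1$ and each real $\omega$.

For $\omega\ge0$, condition on the input and on $z(0)$. The integrand is bounded and holomorphic in $(V(0),\xi)\in\mathbb H^2$, so the expectation equals $e^{-\omega}\mathbb Eu_n^l$. This tends to zero by Lemma 2 and (S9).

For $\omega<0$, go back a slow time $|\omega|/l$, to block $j$. By (S18) the expectation is $\mathbb Ee^{il\beta_j}+o(1)$, which tends to zero by the previous case. If time zero is reached first, the expectation is $\mathbb Ee^{il\beta_0+i(\omega+l\tau_n)\xi}+o(1)$. This also tends to zero, because $\beta_0$ is independent of $\xi$ and $\mathbb Ee^{il\beta_0}=\mathbb Eu_0^l\to0$. ∎

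The phase $\beta$ changes by $o(1)$ in probability during a block. With probability tending to one, the neuron therefore fires exactly once in block $n$, at $\theta\equiv-\beta_n+o(1)$. The bounded variables
$$\Xi_n=1_{\eta\le2}\int_{\text{block }n}\frac{e^{-i\theta}}y\,dS$$
thus satisfy $\Xi_n=e^{i\beta_n}Y(-2\beta_n-\varphi_n)+o(1)$ in probability.

Take an auxiliary uniform angle $\beta_*$ and an independent standard Cauchy variable $\xi_*$. Define
$$\zeta_m(\tau)=e^{i(1-2m)(\beta_*+\xi_*\tau)}e^{-im\varphi(\tau)},\qquad \zeta=\sum_{m\in\mathbb Z}Y_m\zeta_m .$$
By (S18) and Lemma 6, for bounded $\tau_n-\tau_j$,
$$\mathbb E\,\Xi_n=o(1),\qquad \mathbb E\,\Xi_j\Xi_n=\mathbb E\,\zeta(\tau_j)\zeta(\tau_n)+o(1). \tag{S19}$$

### C. The second moment

By (S6), (S7) and Lemma 2,
$$\tilde u_{n+1}=e^{-2\pi\gamma}\tilde u_n+X_n+o_{L^2}(\Delta\varepsilon),\qquad X_n=\frac{iJ}{2K}\sum_{k=1}^K\big(\Xi_n^{(k)}-\mathbb E\,\Xi_n\big),$$
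where $k$ labels the independent inputs and $\|X_n\|_2\le C\Delta\varepsilon$. Iterating and squaring this recursion give, respectively,
$$\tilde u_n=e^{-\tau_n}u_0+\sum_{j<n}e^{\tau_{j+1}-\tau_n}X_j+o_{L^2}(\varepsilon),$$
$$\mathbb E\tilde u_{n+1}^2=e^{-4\pi\gamma}\mathbb E\tilde u_n^2+2\mathbb E[\tilde u_nX_n]+o(\Delta\varepsilon^2).$$
Insert the first formula into the second. The initial value $u_0$ is independent of $X_n$, and (S19) evaluates $\mathbb EX_jX_n$. Distant $j$ are controlled by the exponential weight and by $|\mathbb EX_jX_n|\le C/K$.

To state the result, define
$$\omega_m(\tau)=\int_0^\tau e^{s-\tau}\zeta_m(s)\,ds,\qquad \omega=\sum_mY_m\omega_m,\qquad \rho=\frac{J^2}{16\pi^2K\gamma^2}\asymp\varepsilon^2 .$$
Since $\varphi$ changes by $O(\varepsilon)$ per block, the sums over $j$ are Riemann sums, and we get
$$\frac{dc_2}{d\tau}=-2c_2-2\rho\,\mathbb E[\omega\zeta]+o(\varepsilon^2).$$
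The function $\hat c=e^{-2\tau}c_2(0)-\rho\,\mathbb E\omega^2$ solves this equation without the error. Hence
$$c_2=\hat c+o(\varepsilon^2),\qquad \frac{dc_2}{d\tau}=\frac{d\hat c}{d\tau}+o(\varepsilon^2). \tag{S20}$$

### D. A Lyapunov functional

Although $\hat c$ depends on the whole past of $\varphi$, it is controlled by
$$Q=e^{-2\tau}|c_2(0)|+\rho\sum_mY_mY_{1-m}\,\mathbb E|\omega_m|^2 .$$
Averaging over $\beta_*$ pairs the mode $m$ only with the mode $1-m$. Thus $\mathbb E\omega^2=\sum_mY_mY_{1-m}\mathbb E[\omega_m\omega_{1-m}]$. The weights are positive by Lemma 5, so
$$|\hat c|\le Q. \tag{S21}$$

Next, $e^{i\varphi}\zeta_{1-m}=\overline{\zeta_m}$ and $d\omega_m/d\tau=-\omega_m+\zeta_m$. These identities give
$$2\rho\operatorname{Re}\big(e^{i\varphi}\mathbb E[\omega\zeta]\big)=2\rho\sum_mY_mY_{1-m}\operatorname{Re}\mathbb E[\omega_m\overline{\zeta_m}]=\frac{dQ}{d\tau}+2Q,$$
and therefore
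$$\operatorname{Re}\Big(e^{i\varphi}\frac{d\hat c}{d\tau}\Big)+\frac{dQ}{d\tau}=-2\big(Q+\operatorname{Re}(e^{i\varphi}\hat c)\big). \tag{S22}$$

For the initial data, $u_0=\varepsilon(Z-\mathbb EZ)/(2iy_-)+O(\varepsilon^2)$. Thus, for large $K$,
$$c_2(0)=-\frac{\varepsilon^2}{4y_-^2}\big(1+O(c_0)\big),\qquad \delta(0)=O(c_0\varepsilon),\qquad \varphi(0)=O(\varepsilon). \tag{S23}$$
Moreover $\mathbb E|\omega_0|^2=\int_0^\tau\!\int_0^\tau e^{-s-s'-|s-s'|}\,ds\,ds'$ is increasing and does not depend on $\varphi$. So there is $q_0>0$, independent of the small constant $c_0$, such that
$$q_0\varepsilon^2\le Q\le C\varepsilon^2\qquad\text{at all times}.$$

Define
$$\mathcal L=\tfrac12k_0\delta^2+a\big(Q+\operatorname{Re}(e^{i\varphi}\hat c)\big).$$
Both terms are nonnegative by (S21), and $\mathcal L=h+aQ+o(\varepsilon^2)$. By (S23), $\mathcal L(0)\le Cc_0\varepsilon^2$. Combining (S17), (S20) and (S22) gives
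$$\frac d{d\tau}(h+aQ+\Delta d_*\varphi)\le-2\mathcal L+\mathrm{err}. \tag{S24}$$

Suppose that $\mathcal L$ reaches the value $\frac12aq_0\varepsilon^2$, and consider the first time it does so. Until then $|\delta|\le C\varepsilon$, which justifies the assumption of parts A–C block by block. Also $\operatorname{Re}(e^{i\varphi}\hat c)\le-\frac12q_0\varepsilon^2$, so the angle
$$\chi=\arg(-e^{i\varphi}\hat c)$$
stays in $(-\pi/2,\pi/2)$. Since $|d\hat c/d\tau|\le C\varepsilon^2$ and $|\hat c|\ge\frac12q_0\varepsilon^2$, we have $|d(\varphi-\chi)/d\tau|\le C$.

The function $\mathcal M=h+aQ+\Delta d_*\chi$ equals $\mathcal L+O(\Delta)+o(\varepsilon^2)$. By (S24) it satisfies
$$\frac{d\mathcal M}{d\tau}\le-2\mathcal M+C\Delta+\mathrm{err}.$$
Integrating, we obtain
$$\mathcal L(\tau)\le\mathcal L(0)+C\Delta+o(\varepsilon^2)\le\big(Cc_0+Cc_0^3+o(1)\big)\varepsilon^2,$$
with $C$ independent of $c_0$. For small $c_0$ and large $K$ this is less than $\frac12aq_0\varepsilon^2$, a contradiction.

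Hence $w$ stays within $C\varepsilon$ of the resonant orbit for all $t\ge0$. By (S8) and Gronwall's inequality, on every interval of length $T_*$ it is within $C\varepsilon$ of a time shift of $w_*$. Lemma 2 gives $|r-y/\pi|\le C\varepsilon^{4/3}$. Finally, $\|\mathrm{LD}(z)-\mathrm{LD}(w)\|_{TV}\le C|u|$, and $\mathbb E|u|\le C\varepsilon$ by Lemma 2 and (S9). This proves Theorem 3. ∎
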